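# Products of Differences and the Winner's Curse

Claude

*Autonomous unpublished manuscript*

**Abstract:** Evans & Jones (2008) estimate the noise moments in a nonparametric regression by averaging products of nearest neighbour differences. We ask what can be learned from the individual products. Let the regression function be Lipschitz, and let the noise be independent, identically distributed and non-Gaussian, with infinite support and an exponential moment. From the products and their higher order analogues we build a second response vector. Suppose that a weighted sum of the original responses is selected because it is the largest of $M$ candidates. If the weights are well spread relative to $\log M$ and nearly orthogonal to constants, and the design is dense enough, then the same sum of the new responses is asymptotically normal about the true value of the selected sum. This gives confidence intervals whose length does not grow with $M$, with no splitting or randomisation of the data. For noise with variance $\sigma^2$ and finite Fisher information $I$, and for example for random designs of dimension at most three, the variance can be brought arbitrarily close to $(I-\sigma^{-2})^{-1}$. No method does better in the worst case as $M\to\infty$. For Gaussian noise the worst-case length must grow at least like $\sqrt{\log M}$.

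**Keywords:** nonparametric regression, difference-based methods, nearest neighbours, post-selection inference, cumulants

## 1. Introduction

An exploratory analysis often ends by reporting the most striking feature of the data, such as the highest peak of a moving average or the split with the largest contrast. Its size is overstated, because the noise helped it to be chosen. This is the *winner's curse*. A second set of responses at the same design points would remove the difficulty, but usually there is none.

We work under the additive hypothesis

$$Y_i=f(x_i)+R_i\qquad(1\le i\le N)\tag{1.1}$$

with $x_i\in\mathbb R^m$ and independent, identically distributed noise. Writing $i(k)$ for the index of the $k$th nearest neighbour of $x_i$, Evans & Jones (2008) estimate $\mu_r=\mathcal E(R_1^r)$ by

$$\Gamma_N^{(r)}=\frac1N\sum_{i=1}^N\gamma_i^{(r)},\qquad \gamma_i^{(r)}=\prod_{k=1}^r(Y_i-Y_{i(k)}).\tag{1.2}$$

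They observe that the variance of an individual product does not vanish as $N\to\infty$, and ask whether it could be made to. We ask instead whether this fluctuation can be put to use, and find that it supplies the missing second sample. For skewed noise the simplest version is

$$\tilde Y_i=Y_i-\frac{\Gamma_N^{(2)}}{\Gamma_N^{(3)}}\big(\gamma_i^{(2)}-\Gamma_N^{(2)}\big).\tag{1.3}$$

Although $\tilde Y$ is a function of $Y$, under the conditions below it behaves like an independent replicate when evaluated on a weighted sum selected by maximisation (Theorem 3.5). We also find the exact worst-case price of such a selection (Corollary 3.8).

Later work on difference-based estimators concerns averages such as (1.2); see Liitiäinen *et al.* (2010), Aronow & Lopatto (2026) and Dobriban *et al.* (2026). The winner's curse has its own literature. Simultaneous intervals (Berk *et al.* 2013) have length of order $\sqrt{\log M}$ for $M$ orthogonal candidates. Conditioning on the selection (Lee *et al.* 2016) can give infinite expected length (Kivaranovic & Leeb 2021). The intervals of Andrews *et al.* (2024) and Zrnic & Fithian (2024) are short when the winner is clear. These methods work from the candidate statistics themselves, and for normal statistics some worst-case growth with $M$ is unavoidable. Splitting and randomisation (Cox 1975; Tian & Taylor 2018; Rasines & Young 2023; Leiner *et al.* 2025) avoid that growth, but they select from degraded data and so change the winner. We know of no earlier interval of bounded length for the unmodified selection.

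Several ingredients are borrowed. Two uncorrelated response vectors underlie data fission and the coupled bootstrap (Oliveira *et al.* 2021), where they are made by adding noise. Polynomials of non-Gaussian residuals are used to improve on least squares by Im & Schmidt (2008), and to reduce nuisance bias by Jin *et al.* (2025). Our Gaussian comparison uses the smoothed maximum, as in Chatterjee (2006) and Chernozhukov *et al.* (2013), with a local dependence expansion as in Röllin (2013). Reaching a maximiser through difference quotients of the maximum is a standard device of statistical mechanics. Bayesian lower bounds for a selected normal mean go back at least to Sackrowitz & Samuel-Cahn (1986).

### (a) Notation and Conditions

The design points are distinct and fixed; a random design independent of the noise is handled by conditioning. We regard $Y$, $R$ and $f$ as vectors in $\mathbb R^N$, and write $\mathbf 1$ for the vector of ones. Let $\kappa_r$ be the $r$th noise cumulant and $\sigma^2=\kappa_2$. Fix integers $2\le p\le q\le n$, and put

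$$n'=\max(n,2q),\qquad \delta=\max_i\|x_i-x_{i(n')}\|.$$

Let $T\subset\mathbb R^N$ be a finite set of weight vectors and let $\pi:T\to\mathbb R$ be any penalty, both chosen without looking at the responses. The analyst selects

$$\hat t\in\arg\max_{t\in T}\{\langle Y,t\rangle-\pi(t)\},\tag{1.4}$$

breaking ties in any way, and wants an interval for $\langle f,\hat t\rangle$. Coverage refers to repetitions of the whole experiment, selection included. Put $H=1+\log|T|$ and $\eta=\max_{t\in T}\|t\|_\infty$.

For fixed positive constants $b$, $K$ and $\nu$, our conditions are as follows.

- **C.1** The function $f$ is Lipschitz with constant $b$.
- **C.2** The noise has mean zero and infinite support, and $\mathcal E e^{\epsilon|R_1|}<\infty$ for some $\epsilon>0$. At least one of $\kappa_{p+1},\dots,\kappa_{q+1}$ is non-zero.
- **C.3** Every $t\in T$ satisfies $1\le\|t\|\le K$, and $H^7\eta^2\le N^{-\nu}$.
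- **C.4** We have $H\delta^2\le N^{-\nu}$, and every $t\in T$ satisfies $\delta^p\|t\|_1\le N^{-\nu}$ and $|\langle\mathbf 1,t\rangle|\le N^{1/2-\nu}$.

A non-degenerate, non-Gaussian law with an exponential moment has infinitely many non-zero cumulants (Marcinkiewicz 1939). For such a law and any $p$, the last part of C.2 therefore holds once $q$ is large enough. Since $\eta\ge N^{-1/2}$, condition C.3 implies $H\le N^{1/7}$.

The noise distribution is fixed but unknown. The design, $f$, $T$ and $\pi$ may vary arbitrarily with $N$, so our limits are uniform over them. Unless stated otherwise, constants depend only on $m,n,b,K,\nu$ and the noise distribution. We write $\tilde{\mathcal O}(a)$ for a quantity bounded by $a(\log N)^C$ with probability tending to one.

### (b) Why the noise must not be Gaussian

We look for a function $\psi$ such that

$$\mathcal E\psi(R_1)=0,\qquad \mathcal E\psi'(R_1)=1,\qquad \mathcal E\big(R_1\psi(R_1)\big)=0.\tag{1.5}$$

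The first two equations suggest that $f(x_i)+\psi(R_i)$ can be approximated from the data, because an error in a preliminary estimate of $f(x_i)$ cancels on average to first order. The third makes the new noise uncorrelated with the old. For Gaussian noise, Stein's identity $\mathcal E(R_1\psi(R_1))=\sigma^2\mathcal E\psi'(R_1)$ makes (1.5) impossible.

## 2. Products of Differences

Let $k_r$ be Fisher's $k$-statistic, the symmetric unbiased estimator of the $r$th cumulant. For $r\ge2$ it is a homogeneous polynomial of degree $r$, unchanged by a common shift of its arguments. With $G_i=\{i,i(1),\dots,i(n)\}$, define the local jackknife pseudo-values

$$w_i^{(r)}=(n+1)\,k_r(Y_j:j\in G_i)-n\,k_r(Y_j:j\in G_i\setminus\{i\}).\tag{2.1}$$

Expanding the squares shows that $w_i^{(2)}$ is the average of $(Y_i-Y_j)(Y_i-Y_l)$ over pairs of distinct neighbours. In particular $w_i^{(2)}=\gamma_i^{(2)}$ when $n=2$.

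We use Stone's lemma (Stone 1977): each index lies in at most $C_mk$ of the sets $\{i,i(1),\dots,i(k)\}$, where $C_m$ depends only on $m$. We also use the Appell polynomials of the noise, defined by

$$\sum_{r\ge0}A_r(x)\frac{z^r}{r!}=\frac{e^{zx}}{\mathcal Ee^{zR_1}}.$$

Thus $A_1(x)=x$ and $A_2(x)=x^2-\sigma^2$. For $r\ge1$ the generating function gives

$$A_r'=rA_{r-1},\qquad \mathcal EA_r(R_1)=0,\qquad \mathcal E\big(R_1A_r(R_1)\big)=\kappa_{r+1}.\tag{2.2}$$

**Lemma 2.1.** *Subject to C.1, C.2 and $\delta\le1$, for $2\le r\le q$,*

$$w_i^{(r)}=\kappa_r+A_r(R_i)+e_i^{(r)}+\chi_i^{(r)}+d_i^{(r)}.\tag{2.3}$$

*Here $e_i^{(r)}$ and $\chi_i^{(r)}$ are zero-mean polynomials of degree at most $r$ in $(R_j)_{j\in G_i}$, and the following hold.*

*(i) The term $e_i^{(r)}$ does not depend on $f$, and is uncorrelated with every polynomial in a single $R_j$. For all $t\in\mathbb R^N$ we have $\operatorname{var}\langle e^{(r)},t\rangle\le C_0\|t\|^2/n$, where $C_0$ does not depend on $n$.*

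*(ii) The coefficients of $\chi_i^{(r)}$ are $\mathcal O(\delta)$, and $d_i^{(r)}$ is non-random and $\mathcal O(\delta^r)$.*

*Proof.* Suppose first that $f=0$. The statistic $k_r$ is a U-statistic of degree $r$, so its Hoeffding decomposition on a set $G$ is

$$k_r=\kappa_r+\sum_{l=1}^r\binom rl\binom{|G|}l^{-1}\sum_{S\subset G,\,|S|=l}\phi_l(R_S).$$

The kernels $\phi_l$ do not depend on $G$, and terms with different $S$ are orthogonal. The function $r\phi_1$ is the influence function of $\kappa_r$. Differentiating the cumulant generating function in the direction of a point mass shows that this is $A_r$.

In (2.1), the coefficient of $\binom rl\phi_l(R_S)$ is

$$l\binom n{l-1}^{-1}\quad\text{if } i\in S,\qquad\qquad -(l-1)\binom nl^{-1}\quad\text{if } i\notin S.$$

The terms with $l=1$ therefore sum to $A_r(R_i)$. Let $e_i^{(r)}$ be the sum of the terms with $l\ge2$.

In $\langle e^{(r)},t\rangle$, a set $S$ receives at most $l$ contributions of size $\mathcal O(n^{1-l})|t_i|$ and at most $C_mn$ of size $\mathcal O(n^{-l})|t_i|$. Each $i$ makes at most $n^{l-1}$ contributions of the first kind and $n^l$ of the second. By the Cauchy–Schwarz inequality, the squared coefficients of order $l$ sum to at most

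$$C\big(n^{l-1}n^{2-2l}+n\cdot n^ln^{-2l}\big)\|t\|^2=2Cn^{1-l}\|t\|^2,$$

with $C$ independent of $n$. This proves (i).

For general $f$, subtract $f(x_i)$ from every argument in (2.1). The statistic then differs from its value at $f=0$ by a polynomial in the noise with coefficients $\mathcal O(\delta)$. Let $d_i^{(r)}$ be the mean of this polynomial and $\chi_i^{(r)}$ its centred part. For a fixed vector $y$ with at least $r$ entries,

$$\mathcal Ek_r(y+R)=k_r(y)+\kappa_r.$$

Indeed, both sides are symmetric in $y$. By additivity of cumulants, they have the same mean when the entries of $y$ are drawn independently from any finitely supported law. They are therefore equal (Halmos 1946). Homogeneity now gives $d_i^{(r)}=\mathcal O(\delta^r)$. $\square$

### (a) The second sample

Let $\kappa=(\kappa_{r+1})_{r=p}^q$ and $Q=\big(\mathcal EA_r(R_1)A_l(R_1)\big)_{r,l=p}^q$. By C.2, $\kappa\ne0$ and $Q$ is invertible. Define

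$$a=\frac{\sigma^2Q^{-1}\kappa}{\kappa^TQ^{-1}\kappa},\qquad \psi(x)=x-\sum_{r=p}^qa_rA_r(x),\qquad \tau^2=\mathcal E\psi(R_1)^2.\tag{2.4}$$

By (2.2), $\psi$ satisfies (1.5), and $a$ minimises $\tau^2$ subject to the constraint $a^T\kappa=\sigma^2$. We have $\tau>0$ because $\psi$ is a non-zero polynomial. Put

$$v_i=\psi(R_i)-\sum_{r=p}^qa_re_i^{(r)},\qquad \Sigma=\operatorname{cov}(v).$$

Lemma 2.1(i) gives

$$\mathcal E(v_iR_j)=0\ \text{ for all } i,j,\qquad \tau^2\|t\|^2\le t^T\Sigma t\le(\tau^2+C_1/n)\|t\|^2,\tag{2.5}$$

where $C_1$ does not depend on $n$.

The vector $a$ is a rational function of $\mu_2,\dots,\mu_{2q}$. The entry $\Sigma_{ij}$ vanishes unless $G_i$ meets $G_j$. Otherwise it is one of finitely many polynomials in $a$ and these moments, determined by the pattern of overlap. Substituting the estimates (1.2) for the moments gives $\hat a$ and $\hat\Sigma$. Our second sample and standard error are

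$$\tilde Y_i=Y_i-\sum_{r=p}^q\hat a_r\big(w_i^{(r)}-\bar w^{(r)}\big),\qquad \widehat{\mathrm{se}}=(\hat t^T\hat\Sigma\hat t)^{1/2},\tag{2.6}$$

where the bar denotes the average over $i$. They may be defined arbitrarily when these formulae fail. For $p=q=n=2$ we recover (1.3).

## 3. Asymptotic Results

Call a random vector *local* if its $i$th entry is a zero-mean polynomial, of degree at most $2q$ and with bounded coefficients, in $R_i,R_{i(1)},\dots,R_{i(n')}$. Join two indices when their sets of variables meet, so that each index is joined to itself. By Stone's lemma this graph has bounded degree.

We shall need a truncation. Let $R^*$ have independent entries with the law of $R_1$ conditioned on $|R_1|\le(\log N)^2$. By C.2, for every fixed $D$ we can couple $R^*$ and $R$ so that they are equal with probability $1-\mathcal O(N^{-D})$. A local vector computed from $R^*$ has entries bounded by a power of $\log N$, and its means and covariances change by $\mathcal O(N^{-D})$.

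**Lemma 3.1.** *Subject to C.2, if $\xi$ is local and $T'$ is a set of at most $e^{H'}$ vectors of norm at most $K$, with $H'\ge1$, then $\max_{t\in T'}|\langle\xi,t\rangle|=\tilde{\mathcal O}(\sqrt{H'})$.*

*Proof.* Truncate, and colour the graph with a bounded number of colours. Entries of one colour are independent. Apply Hoeffding's inequality to each colour class and take a union bound over $T'$. $\square$

**Lemma 3.2.** *Subject to C.1–C.4, both $\max_{t\in T}|\langle\tilde Y-f-v,t\rangle|$ and $\|\hat\Sigma-\Sigma\|_{\mathrm{op}}$ tend to zero in probability.*

*Proof.* Expanding the product in (1.2) gives $\mathcal E\gamma_i^{(r)}=\mu_r+\mathcal O(\delta)$, as in Evans & Jones (2008). Lemma 3.1 with the single vector $N^{-1/2}\mathbf 1$ then gives $\Gamma_N^{(r)}-\mu_r=\tilde{\mathcal O}(N^{-1/2}+\delta)$ for $r\le2q$. The same bound follows for $\hat a-a$. It also follows for $\|\hat\Sigma-\Sigma\|_{\mathrm{op}}$, because each row has a bounded number of non-zero entries. Similarly $\bar w^{(r)}-\kappa_r=\tilde{\mathcal O}(N^{-1/2})+\mathcal O(\delta^p)$.

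Write $u_i^{(r)}=A_r(R_i)+e_i^{(r)}$. By (2.3),

$$\tilde Y-f-v=\sum_r(a_r-\hat a_r)u^{(r)}-\sum_r\hat a_r\Big(\chi^{(r)}+d^{(r)}-(\bar w^{(r)}-\kappa_r)\mathbf 1\Big).$$

The vectors $u^{(r)}$ and $\chi^{(r)}/\delta$ are local. Hence, uniformly over $t\in T$, the inner product with $t$ is

$$\tilde{\mathcal O}\Big((N^{-1/2}+\delta)\sqrt H+\delta^p\|t\|_1+N^{-1/2}|\langle\mathbf 1,t\rangle|\Big).$$

This tends to zero by C.3 and C.4. $\square$

It remains to study $\langle v,\hat t\rangle$. The lack of correlation in (2.5) is not enough on its own, because $\hat t$ is a discontinuous function of $R$ and there may be many near ties. We avoid following the maximiser by perturbing the maximum.

Let $\|t\|_\Sigma=(t^T\Sigma t)^{1/2}$, $t^\circ=t/\|t\|_\Sigma$ and $\pi_f(t)=\pi(t)-\langle f,t\rangle$. For $y,z\in\mathbb R^N$ and $0<s\le1$, define

$$F_s(y,z)=\max_{t\in T}\{\langle y,t\rangle+s\langle z,t^\circ\rangle-\pi_f(t)\},\qquad D_s(y,z)=\frac{F_s(y,z)-F_0(y)}s,$$

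where $F_0$ is the same maximum with $s=0$. If $t$ attains $F_0(y)$, then substituting it into $F_s$ gives

$$\langle z,t^\circ\rangle\le D_s(y,z).\tag{3.1}$$

In particular this holds for $y=R$ and $t=\hat t$.

Let $Z\sim N(0,\sigma^2\mathrm{Id})$ and $Z'\sim N(0,\Sigma)$ be independent. By (2.5), the pair $(Z,Z')$ has the same covariance as $(R,v)$, and as $(R,-v)$.

**Lemma 3.3.** *Subject to C.2 and C.3, there is a standard normal variable $W$ such that $\mathcal E|D_s(Z,Z')-W|\le Cs\sqrt H$.*

*Proof.* Let $t_Z$ attain $F_0(Z)$, and put $W=\langle Z',t_Z^\circ\rangle$. Given $Z$, this is standard normal. By (3.1), $D_s(Z,Z')\ge W$, so it suffices to bound $\mathcal ED_s(Z,Z')$.

For $t,u\in T$,

$$\|t^\circ-u^\circ\|_\Sigma\le2\|t-u\|_\Sigma/\|t\|_\Sigma\le C\|t-u\|.$$

The increments of the process $\langle Z,t\rangle+s\langle Z',t^\circ\rangle$ therefore have variance at most that of the increments of $c_s\langle Z,t\rangle$, where $c_s=1+Cs^2$. The Sudakov–Fernique inequality states that, of two Gaussian processes with the same mean function, the one with the larger increment variances has the larger expected maximum (Adler & Taylor 2007, §2.2). Thus

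$$\mathcal EF_s(Z,Z')\le\mathcal EF_0(c_sZ)\le\mathcal EF_0(Z)+Cs^2\,\mathcal E\max_{t\in T}\langle Z,t\rangle\le\mathcal EF_0(Z)+Cs^2\sqrt H.$$

Dividing by $s$ completes the proof. $\square$

**Lemma 3.4.** *Subject to C.2 and C.3, let $s=(H\eta^2)^{1/12}$, and let $h$ be bounded with three bounded continuous derivatives. For large $N$ and either sign,*

$$\big|\mathcal Eh(D_s(R,\pm v))-\mathcal Eh(D_s(Z,Z'))\big|\le C_h(\log N)^C(H^7\eta^2)^{1/12}.$$

*Proof.* Let $\xi\in\mathbb R^{2N}$ be $(R,\pm v)$ computed from $R^*$ and then centred. Its entries are bounded by some $B=(\log N)^C$. Let $\zeta$ be an independent centred Gaussian vector with the covariance of $\xi$.

The function $D_s$ is Lipschitz with constant $C/s\le CN^{1/12}$. The covariances of $\zeta$ and $(Z,Z')$ differ by $\mathcal O(N^{-D})$ in operator norm for every $D$, so these vectors can be coupled within expected distance $\mathcal O(N^{-1})$. It therefore suffices to compare $\xi$ with $\zeta$.

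Put $\beta=(H/\eta)^{1/3}$. By C.3 we have $s\le1$ and $\beta s\ge1$, and $\beta\eta B\le1$ for large $N$. In $F_s$ and $F_0$, replace each maximum $\max_t(\cdot)$ by $\beta^{-1}\log\sum_te^{\beta(\cdot)}$. This changes $D_s$ by at most $H/(\beta s)$. Let $\Psi$ be $h$ applied to the smoothed $D_s$.

The two smoothed maxima define Gibbs measures $\mathbb G_s$ and $\mathbb G_0$ on $T$, which depend on the point of $\mathbb R^{2N}$. Put

$$\omega_i=\mathbb G_s|t_i|^3+\mathbb G_0|t_i|^3,\qquad\text{so that}\qquad\sum_i\omega_i\le2K^2\eta.\tag{3.2}$$

Say that the coordinates $y_i$ and $z_i$ lie at site $i$. Consider a derivative of order $l\le3$ of a smoothed maximum, in coordinates at sites $i_1,\dots,i_l$. It equals $\beta^{l-1}$ times a joint cumulant, under the Gibbs measure, of variables bounded by $C|t_{i_1}|,\dots,C|t_{i_l}|$. By Hölder's inequality it is at most $C\beta^{l-1}(\omega_{i_1}\cdots\omega_{i_l})^{1/3}$. The chain rule and $\beta s\ge1$ now bound any third derivative of $\Psi$ at sites $i,j,k$ by

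$$C_h\,\frac{\beta^2}s\,(\omega_i+\omega_j+\omega_k).\tag{3.3}$$

Since $\beta\eta B\le1$, moving a bounded number of coordinates by at most $B$ changes each Gibbs weight by a bounded factor. The same is then true of each $\omega_i$.

Let $X=\sqrt u\,\xi+\sqrt{1-u}\,\zeta$ for $0<u<1$. For coordinates $\alpha$ and $\alpha'$, write $\alpha\sim\alpha'$ if their sites are joined. Gaussian integration by parts gives

$$2\frac d{du}\mathcal E\Psi(X)=\sum_\alpha\Big(u^{-1/2}\mathcal E\big(\xi_\alpha\partial_\alpha\Psi(X)\big)-\sum_{\alpha'\sim\alpha}\mathcal E(\xi_\alpha\xi_{\alpha'})\,\mathcal E\partial_{\alpha\alpha'}\Psi(X)\Big).\tag{3.4}$$

Form $X^\alpha$ from $X$ by deleting the contribution of $\xi$ at all coordinates joined to $\alpha$. Form $X^{\alpha\alpha'}$ by deleting it at all coordinates joined to $\alpha$ or $\alpha'$. Then $X^\alpha$ is independent of $\xi_\alpha$, and $X^{\alpha\alpha'}$ is independent of $(\xi_\alpha,\xi_{\alpha'})$. Since $\mathcal E\xi_\alpha=0$, the first term in the bracket equals

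$$\sum_{\alpha'\sim\alpha}\int_0^1\mathcal E\Big(\xi_\alpha\xi_{\alpha'}\,\partial_{\alpha\alpha'}\Psi\big(X^\alpha+\lambda(X-X^\alpha)\big)\Big)\,d\lambda.$$

If the argument of every second derivative is replaced by $X^{\alpha\alpha'}$, the two terms in the bracket cancel.

The error in this replacement is at most $CB^3$ times a bounded number of third derivatives. These are at sites within graph distance two of $\alpha$. They are evaluated at points that differ from $X$ by at most $B$, in a bounded number of coordinates. We may therefore apply (3.3) with every $\omega_i$ evaluated at $X$ itself. Summing over $\alpha$ and using (3.2) bounds (3.4) by $C_hB^3\beta^2\eta/s$.

Integrate over $u$, and note that $H/(\beta s)=\beta^2\eta/s=(H^7\eta^2)^{1/12}$. $\square$

We can now prove the main result. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.5.** *Subject to C.1–C.4,*

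$$\sup_z\left|P\left(\frac{\langle\tilde Y,\hat t\rangle-\langle f,\hat t\rangle}{\widehat{\mathrm{se}}}\le z\right)-\Phi(z)\right|\to0\qquad\text{as }N\to\infty.\tag{3.5}$$

*Thus the interval $\langle\tilde Y,\hat t\rangle\pm z\,\widehat{\mathrm{se}}$ has asymptotic coverage $2\Phi(z)-1$. Moreover $\widehat{\mathrm{se}}^2\le(\tau^2+C_1/n+o_P(1))\|\hat t\|^2$, whatever the size of $T$.*

*Proof.* Take $s$ as in Lemma 3.4, so that $s\sqrt H=(H^7\eta^2)^{1/12}$. Let $h$ be as in that lemma and non-decreasing. By (3.1) and Lemmas 3.3 and 3.4,

$$\mathcal Eh(\pm\langle v,\hat t^\circ\rangle)\le\mathcal Eh(D_s(R,\pm v))\le\mathcal Eh(W)+o(1).$$

Approximating indicators of half-lines gives

$$\limsup P(\pm\langle v,\hat t^\circ\rangle\ge z)\le1-\Phi(z)$$

for both signs and all $z$. Hence $\langle v,\hat t^\circ\rangle$ converges in law to $N(0,1)$. Lemma 3.2 and (2.5) allow us to replace $v$ by $\tilde Y-f$ and $\|\hat t\|_\Sigma$ by $\widehat{\mathrm{se}}$. They also give the bound on $\widehat{\mathrm{se}}$. $\square$

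### (a) Optimal length

Suppose now that the noise has mean zero, finite variance and an absolutely continuous density $g$. Suppose also that its score $\rho=-g'/g$ has finite second moment $I$. Put

$$J=I-\sigma^{-2}=\mathcal E\big(\rho(R_1)-R_1/\sigma^2\big)^2.$$

This is the part of the Fisher information that a linear statistic does not use. It is zero exactly when the noise is Gaussian.

**Theorem 3.6.** *Suppose in addition that the noise is non-Gaussian with an exponential moment, and take $p=2$. Then $\tau^2\to1/J$ as $q\to\infty$. Hence for every $\epsilon>0$ there are $q$ and $n$ such that, subject to C.1, C.3 and C.4, the limit (3.5) holds and $\widehat{\mathrm{se}}^2\le(J^{-1}+\epsilon)\|\hat t\|^2$ with probability tending to one.*

*Proof.* By (2.2), the coefficient of $A_r$ in the Appell expansion of a polynomial $\psi$ is $\mathcal E\psi^{(r)}(R_1)/r!$. So when $p=2$, the value $\tau^2$ is the minimum of $\mathcal E\psi(R_1)^2$ over all polynomials of degree at most $q$ that satisfy (1.5).

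Integration by parts gives $\mathcal E\psi'(R_1)=\mathcal E(\psi\rho)(R_1)$. Let $\rho_q$ be the projection in $L^2(g)$ of $\rho(x)-x/\sigma^2$ onto polynomials of degree at most $q$. It is orthogonal to $1$ and $x$. Conditions (1.5) say that $\psi$ is orthogonal to $1$ and $x$, and has inner product one with $\rho_q$. Thus $\tau^2=1/\mathcal E\rho_q(R_1)^2$.

Polynomials are dense in $L^2(g)$ because of the exponential moment, so $\mathcal E\rho_q(R_1)^2\to J$. Choose $q$ and then $n$ large, and apply Theorem 3.5. $\square$

The constant $1/J$ cannot be improved, even when $g$ is known. Take $m=1$ and $x_i=i/N$. For $1\le j\le M$, let $\varphi_j(x)=\sin(2\pi Mx)$ on $[(j-1)/M,j/M]$ and zero elsewhere. Let $t_j$ be the vector $(\varphi_j(x_i))_i$ scaled to unit length, and let $\hat t$ maximise $\langle Y,t_j\rangle$. Define

$$\mathcal C_{M,N}(\ell)=\sup_{\hat\theta}\ \inf_f\ P_f\big(|\hat\theta-\langle f,\hat t\rangle|\le\ell\big),$$

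where $\hat\theta$ ranges over all estimators and $f$ over all functions satisfying C.1. This is the best guaranteed coverage of an interval of half-length $\ell$.

**Theorem 3.7.** *For noise with finite variance and finite Fisher information, and every $\ell>0$,*

$$\limsup_{M\to\infty}\ \limsup_{N\to\infty}\ \mathcal C_{M,N}(\ell)\le2\Phi(\ell\sqrt J)-1.$$

*For Gaussian noise the left side is zero even if $\ell=\ell_M=o(\sqrt{\log M})$.*

*Proof.* Rescale so that $\sigma=1$. We first fix $M$ and pass to a Gaussian limit.

The $t_j$ are orthonormal. For $\theta$ in a bounded subset of $\mathbb R^M$, the vector $\sum_j\theta_jt_j$ comes from a function with Lipschitz constant $\mathcal O(N^{-1/2})$, so it is admissible for large $N$. The target is then $\theta_{\hat\jmath}$, where $\hat\jmath$ maximises $U_j=\langle Y,t_j\rangle$.

Put $S_j=\sum_it_{ji}\rho(Y_i)$ and $V=S-U$. The largest weight tends to zero, so local asymptotic normality holds (Hájek & Šidák 1967, ch. VI). That is, the laws under $\theta$ and $0$ are mutually contiguous, and under $0$ their likelihood ratio is

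$$\Lambda_N(\theta)=\exp\big(\langle\theta,S\rangle-I\|\theta\|^2/2+o_P(1)\big).$$

Under $0$, the variables $U_j$ and $V_j$ converge jointly to independent centred normals with variances $1$ and $J$.

The coverage of any estimator, averaged over a compactly supported prior $\Pi$, is at most

$$\mathcal E_0\sup_z\int\mathbb 1\{|z-\theta_{\hat\jmath}|\le\ell\}\,\Lambda_N(\theta)\,\Pi(d\theta)+o(1).$$

By contiguity each $\Lambda_N(\theta)$ is uniformly integrable, and we may restrict to $\|S\|\le L$ at a cost that vanishes as $L\to\infty$. On that event, dominated convergence in $\theta$ lets us replace $\Lambda_N$ by its expansion. The integrand is then a bounded, almost everywhere continuous function of $(U,V)$. So $\limsup_N\mathcal C_{M,N}(\ell)$ is at most the best average coverage in the experiment with independent observations

$$U_j\sim N(\theta_j,1),\qquad V_j\sim N(J\theta_j,J)\qquad(1\le j\le M).$$

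We now choose a prior under which $U$ says almost nothing about the winner. Let the $\theta_j$ be independent, with density proportional to $\exp(\theta^2/2-\lambda\theta)$ on $[0,\lambda/2]$. Let $\bar F$ be the marginal survival function of $U_1$. For $M\ge3$, continuity gives a $\lambda$ with $\bar F(\lambda)=1/M$. Since $\theta_1\ge0$, we have $\lambda\ge\Phi^{-1}(1-1/M)\sim\sqrt{2\log M}$.

The hazard rate of $N(\theta,1)$ at $u$ is at least $u-\theta$. Therefore $\bar F(u+y)\le e^{-\lambda y/4}\bar F(u)$ for $u\ge3\lambda/4$ and $y\ge0$. With $x=U_{\hat\jmath}-\lambda$, it follows for fixed $L$ and large $M$ that

$$P(|x|>L/\lambda)\le e^{-L/4}+\exp(-e^{L/4}).\tag{3.6}$$

Given $U$ and the $V_j$ with $j\ne\hat\jmath$, the density of $\theta_{\hat\jmath}$ on $[0,\lambda/2]$ is $\varpi(\theta)=\varpi(0)e^{x\theta}$. When $|x|\le L/\lambda$, this is at most $2e^{L/2}/\lambda$.

If $J=0$ there is no further information, and the conditional coverage is at most $4\ell e^{L/2}/\lambda$. This tends to zero when $\ell=o(\sqrt{\log M})$.

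If $J>0$, the remaining observation is $y=\theta_{\hat\jmath}+\varepsilon$ with $\varepsilon\sim N(0,1/J)$. Extend $\varpi$ to $\mathbb R$ by its formula. For $|y-\theta|\le\sqrt\lambda$ we have $\varpi(\theta)\le e^{|x|\sqrt\lambda}\varpi(y)$. No interval of half-length $\ell$ has $N(0,1/J)$ measure greater than $2\Phi(\ell\sqrt J)-1$. Integrating first over $\theta$ therefore bounds the conditional coverage by

$$P(|\varepsilon|>\sqrt\lambda)+\big(2\Phi(\ell\sqrt J)-1\big)\,e^{|x|\sqrt\lambda}\int_{-\sqrt\lambda}^{\lambda/2+\sqrt\lambda}\varpi(y)\,dy.$$

As $M\to\infty$ this tends to $2\Phi(\ell\sqrt J)-1$, uniformly over $|x|\le L/\lambda$. In both cases, letting $L\to\infty$ in (3.6) completes the proof. $\square$

For fixed $M$, this example has $\eta=\mathcal O(N^{-1/2})$, $\delta=\mathcal O(N^{-1})$ and $\langle\mathbf 1,t_j\rangle=\mathcal O(N^{-1/2})$. It satisfies C.3 and C.4 with $p=2$, so Theorem 3.6 supplies the matching lower bound on coverage.

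**Corollary 3.8.** *For non-Gaussian noise with finite Fisher information and an exponential moment, both $\liminf_N\mathcal C_{M,N}(\ell)$ and $\limsup_N\mathcal C_{M,N}(\ell)$ converge to $2\Phi(\ell\sqrt J)-1$ as $M\to\infty$.*

In the worst case, then, selection uses up exactly the information $\sigma^{-2}$ carried by the linear statistic, and leaves $I-\sigma^{-2}$ for inference.

## 4. Practical Considerations

The vector $\tilde Y$ and the sparse matrix $\hat\Sigma$ take $\mathcal O(N)$ operations once the neighbours have been found. Neither depends on $T$ or $\pi$, so the interval can be computed from the winning weight vector alone.

Suppose the design is drawn independently from a law that gives mass at least $cr^m$ to every ball of small radius $r$ centred in its support. This is part of the positive density condition of Evans & Jones (2008). A union bound then gives $\delta=\mathcal O((\log N/N)^{1/m})$ with probability tending to one. If $|T|$ is polynomial in $N$, the conditions on $\delta$ in C.4 hold whenever $p>m/2$, because $\|t\|_1\le K\sqrt N$. Theorem 3.5 is therefore available in every dimension for such designs, and Theorem 3.6 for $m\le3$.

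### (a) Smoothing windows and splits

Take such a design with $p>m/2$. Let $T$ contain the normalised indicators of polynomially many windows, each holding between $N^\epsilon$ and $N^{1-\epsilon}$ points. Then C.3 and C.4 hold. The window may be chosen for having the largest standardised average, with any penalty on its size. Averaging $\tilde Y$ over that window gives a valid interval for the average of $f$ there.

The same applies to the best split of a single explanatory variable, provided each side holds at least $N^\epsilon$ points. Here $T$ consists of the standardised differences of means, taken with both signs.

### (b) Size of the variance

With $p=q=2$, formula (2.4) gives

$$\tau^2=\frac{\sigma^4(\mu_4-\sigma^4)}{\mu_3^2}-\sigma^2.$$

For centred Gamma noise of shape $k$ this is $\sigma^2(k+1)/2$. For exponential noise and large $n$, the second sample is thus about as precise as a fresh replicate. The same is true of Laplace noise for large $q$ and $n$, since there $1/J=\sigma^2$. Close to the Gaussian law $1/J$ is large, and simultaneous intervals will be shorter unless $M$ is very large.

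### (c) Limitations

The results are asymptotic, and we report no simulations. They are not uniform over noise laws approaching the Gaussian. The assumption of identically distributed noise matters, because (1.3) would mistake a change in the noise variance for a change in $f$. Coverage is not conditional on the identity of the winner. The selection must have the form (1.4); in particular, a rule that looked at $\tilde Y$ could overfit it.

## 5. Conclusion

Products of nearest neighbour differences contain more than the noise moments. Subject to C.1–C.4, they and their higher order analogues give a second sample on which a selected weighted sum is asymptotically free of the winner's curse. When the second order construction applies and the Fisher information is finite, its variance comes arbitrarily close to the worst-case optimum $(I-\sigma^{-2})^{-1}$. For Gaussian noise no interval of bounded length can keep its coverage as the number of candidates grows. We leave open whether the same second sample is valid after selection in many greedy steps, as in the growing of a regression tree.
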